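\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\xhdr}[1]{\paragraph*{\bf #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CP}{\operatorname{CP}}

\title{Sparse Block Models and Regularized Random Walks:\\ The Exact Window for Seed Set Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized PageRank and its relatives expand a seed node into a community by ranking nodes according to a weighted sum of random walk landing probabilities. Kloumann, Ugander and Kleinberg analyzed these weights in dense stochastic block models, and found in simulations that Fisher's linear discriminant appears to reach the resolution limit. They left open what happens in sparse graphs and for other walks. We determine the answer for the \emph{regularized} walks, which stop at a node of degree $k$ with probability $\tau/(k+\tau)$. Consider two blocks with constant mean degree $d\ge4$ and $\theta=(p_{in}-p_{out})/(p_{in}+p_{out})$. If
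\[
1/|\theta|<\sqrt{1+\tau}<d|\theta|,
\]
then $O(\log n)$ landing probabilities from a single seed give a score that is correlated with the seed's community. If either inequality is strictly reversed, the correlation vanishes for all weights and all walk lengths. The same window determines when the regularized Laplacian has an informative eigenvector anywhere in its spectrum. In particular exactly one of these walks, $\tau=d-1$, attains the resolution limit.
\end{abstract}

\section{Introduction}

Finding the community around a known node is one of the basic tasks of network analysis. In this \emph{seed set expansion} problem, the most widely used methods start a random walk at the seed and record the probability $r_k^v$ that it is at node $v$ after $k$ steps. They then rank the nodes by a score $\sum_k\gamma_kr_k^v$. Personalized PageRank and the heat kernel are two choices of the weights $\gamma_k$.

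Kloumann, Ugander and Kleinberg \cite{kuk} proposed judging the weights on the stochastic block model. For dense graphs they proved that personalized PageRank is the discriminant joining the centroids of the two blocks. They also found that Fisher's discriminant, which adjusts for covariances, does much better: on graphs with $128$ nodes it matched belief propagation down to the resolution limit. Li, Chien and Milenkovic \cite{lcm} extended the analysis to degrees growing faster than $\log n$. The resolution limit, however, is usually studied at constant degree \cite{mns15,massoulie,mns18}, where landing probabilities do not concentrate.

Can a linear rule in the space of landing probabilities reach the resolution limit of a sparse graph? And, as \cite{kuk} asks, does a different walk do better?

We study the standard family of alternatives, in which a constant $\tau\ge0$ is added to every degree \cite{cct,qinrohe}. Regularizations of this kind are known to work when the signal exceeds the resolution limit by a large constant factor \cite{llv}. Sharper information comes from the Bethe Hessian $\tau I+D-\sqrt{1+\tau}\,A$ \cite{skz}, whose negative eigenvalues correspond to large eigenvalues of the regularized walk. Its rigorous theory \cite{stephanzhu,dm1,dm2} rests on the non-backtracking spectrum \cite{blm}, which gives control when $\tau\ge d-1$. In particular, Dong and McKenzie \cite{dm2} recently proved that its eigenvectors at $\tau=d-1$ reach the resolution limit. Smaller values of $\tau$ often work better in practice. Dall'Amico, Couillet and Tremblay \cite{dct} argued non-rigorously that an informative eigenvalue stays outside the bulk of the spectrum down to $\tau=\theta^{-2}-1$. That range lies inside the non-backtracking bulk, where \cite{blm} gives no information.

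We prove that Fisher's discriminant succeeds throughout the window $\theta^{-2}-1<\tau<d^2\theta^2-1$, and that on both sides of it every linear discriminant is asymptotically uncorrelated with the community. Three facts lie behind this. First, the two ends of the window come from the transient and recurrent phases of one biased walk on a tree. Second, for every $\tau>0$ the expected number of eigenvalues at a fixed distance from the bulk is bounded, so a single seed suffices to pick out the signal. Third, no informative eigenvector survives inside the bulk, so no choice of weights can recover the signal there.

\section{Discriminant Functions for Sparse Block Models}

Fix $d>1$ and $0<|\theta|<1$. Each of $n$ nodes receives an independent uniform label $\sigma_v\in\{\pm1\}$. Given the labels, distinct nodes are joined independently, with probability $p_{in}=d(1+\theta)/n$ if their labels agree and $p_{out}=d(1-\theta)/n$ otherwise. Thus $\theta$ is the optimal PageRank parameter found in \cite{kuk}. The labels can be estimated better than by chance exactly when $d\theta^2>1$ \cite{mns15,massoulie,mns18}; this is the \emph{resolution limit}.

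Fix $\tau\ge0$. Let $A$ be the adjacency matrix, and let $W$ be diagonal with entries $w(v)=\max(\deg v,1)+\tau$. Put
\[
P=W^{-1}A,\qquad N=W^{-1/2}AW^{-1/2},\qquad R=\sqrt{1+\tau}.
\]
The matrix $P$ describes the regularized walk, and $\tau=0$ gives the ordinary walk. The symmetric matrix $N$ is known as the regularized Laplacian. Both have their spectrum in $[-1,1]$, and we call $[-1/R,1/R]$ the \emph{bulk}. Constants may depend on $d$, $\theta$ and $\tau$.

\subsection*{Fisherian discriminant functions}

Choose a seed $s$ and a node $v$ independently and uniformly, and let $r_k^v=P^k(s,v)$. Define
\[
\rho_n(K)=\sup_{\gamma\in\RR^K}\operatorname{Corr}\Big(\sum_{k=1}^K\gamma_kr_k^v,\ \sigma_s\sigma_v\Big),
\]
where the Pearson correlation is taken over the labels, the graph, $s$ and $v$. The weights may depend on $n$ and on all the parameters. The supremum is attained by Fisher's weights, namely the inverse of the pooled within-class covariance matrix applied to the difference of the class centroids. For $\tau=0$ this is the rule called Lin-SBMRank in \cite{kuk}.

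\subsection{Regularized Walks and SBMs: The Window}

The following is our main result.

\begin{proposition}\label{p:seed}
(a) Suppose $1/|\theta|<R<d|\theta|$. There are $c,C>0$ such that $\rho_n(K)\ge c$ for all large $n$ and all $K\ge C\log n$. Moreover, Fisher's score $X$ has a threshold $t$ with
\[
\Pr(X>t\mid\sigma_v=\sigma_s)-\Pr(X>t\mid\sigma_v\ne\sigma_s)\ge c .
\]

(b) Suppose $d\ge4$, and either $R<1/|\theta|$ or $R>d|\theta|$. Then $\sup_K\rho_n(K)\to0$.
\end{proposition}

It has a counterpart for eigenvectors. Write $\Pi_\lambda$ for the orthogonal projection onto the $\lambda$-eigenspace of $N$.

\begin{proposition}\label{p:eig}
(a) Suppose $1/|\theta|<R<d|\theta|$. There are $\epsilon,c,C>0$ such that the eigenvectors of $N$ with $|\lambda|>1/R+\epsilon$ span a space of expected dimension at most $C$, and with probability tending to one the projection of $\sigma$ onto this space has squared norm at least $cn$.

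(b) Suppose $d\ge4$, and either $R<1/|\theta|$ or $R>d|\theta|$. If $\omega(v)$ is any fixed bounded function of $\deg v$, then
\[
O_n(\omega):=\max_\lambda\frac{\|\Pi_\lambda(\omega\sigma)\|^2}{n\operatorname{rank}\Pi_\lambda}\longrightarrow0\quad\text{in probability,}
\]
where the maximum is over all eigenvalues of $N$.
\end{proposition}

For $\omega=1$, the ratio in (b) is the mean squared cosine between $\sigma$ and a uniformly random unit vector of the eigenspace. One must divide by the rank because small subtrees create eigenspaces of dimension proportional to $n$.

Both propositions rely on three lemmas, two of which concern the local limit of the model. This limit is the Galton--Watson tree $T$ with root $o$ and Poisson$(d)$ offspring. The label $\sigma_o$ is uniform, and each child independently copies its parent's label with probability $(1+\theta)/2$. The labelled graph converges locally to $(T,\sigma,o)$ in probability; see \cite{mns15}. Write $|x|$ for the depth of $x$, so that $\E[\sigma_o\sigma_x\mid T]=\theta^{|x|}$.

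The limit satisfies the \emph{mass transport principle} $\E\sum_xF(o,x)=\E\sum_xF(x,o)$ \cite{al}. Let $\mathcal H$ be the space of functions $\phi$ of $(T,\sigma,o)$ with $\|\phi\|^2=\E[w(o)|\phi|^2]<\infty$. We write $\phi(x)$ for the value of $\phi$ when the root is moved to $x$. By mass transport, $P$ is a self-adjoint contraction on $\mathcal H$. For a bounded real function $\omega$ of the degree, let $f=\omega\sigma\in\mathcal H$, and let $\Phi_\lambda$ be the projection of $f$ onto the $\lambda$-eigenspace of $P$ in $\mathcal H$.

\begin{lemma}[\bf Signal outside the bulk]\label{l:out}
(a) If $1/|\theta|<R<d|\theta|$, then for both $M=P$ and $M=N$ the numbers $m_k=\E\sum_xM^k(o,x)\theta^{|x|}$ satisfy $\limsup_k|m_k|^{1/k}>1/R$.

(b) If $R<1/|\theta|$ or $R>d|\theta|$, and $|\lambda|\ge1/R$, then $\Phi_\lambda=0$ almost surely on the event that $T$ is infinite.
\end{lemma}

\begin{lemma}[\bf Few eigenvalues outside the bulk]\label{l:few}
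For all $\tau,\epsilon>0$, the quantity $\E\tr\big[W\,\mathbf 1\{|N|>1/R+\epsilon\}\big]$ is bounded as $n\to\infty$.
\end{lemma}

Given a set of nodes, link two of them when they are at distance at most $2$, and call the resulting connected pieces its \emph{classes}.

\begin{lemma}[\bf Only local signal inside the bulk]\label{l:in}
If $d\ge4$ and $|\lambda|<1/R$, then almost surely every class of $\{x:\Phi_\lambda(x)\neq0\}$ is finite.
\end{lemma}

The lemmas are proved in the appendix. We now deduce the propositions from them.

\begin{proof}[Proof (of Proposition \ref{p:eig})]
(a) The spectral measure of $N$ at $\sigma/\sqrt n$ has moments $n^{-1}\sigma^TN^k\sigma$. By local convergence these tend in probability to $m_k$. By Lemma \ref{l:out}(a), the limiting measure gives positive mass to the open set $\{|\lambda|>1/R+\epsilon\}$ for some $\epsilon>0$. This bounds the projection from below. Lemma \ref{l:few} bounds the dimension, since $w\ge1$.

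(b) Suppose the claim fails. Then there are $\delta>0$ and a deterministic sequence of labelled graphs converging locally to $(T,\sigma,o)$ with $O_n(\omega)\ge\delta^2$. Each has an eigenvalue $\lambda_n$ of bounded multiplicity and a vector $\psi_n$ with
\[
P\psi_n=\lambda_n\psi_n,\qquad \frac1n\sum_vw\psi_n^2=1,\qquad\frac1n\sum_vw^{1/2}\psi_n\,\omega\sigma\ge\delta .
\]
Pass to a subsequence along which $\lambda_n\to\lambda$ and the graphs marked by $\psi_n$ converge locally. The limit $(T,\sigma,\psi,o)$ satisfies mass transport, $P\psi=\lambda\psi$, and $\E[w(o)\psi(o)^2]\le1$. Take $f=w^{-1/2}\omega\sigma$. The summands in the last sum above are bounded in mean square, hence uniformly integrable, and so $\langle\psi,f\rangle\ge\delta$. The operator $P$ is also self-adjoint on the larger space that includes the marks. Therefore $\langle\psi,\Phi_\lambda\rangle=\langle\psi,f\rangle\ge\delta$.

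Almost surely, $\sum_xw\psi\chi=0$ for every finitely supported $\chi$ on $T$ with $P\chi=\lambda\chi$. Otherwise, for some radius $L$, a positive fraction of the balls of radius $L$ in the finite graphs would support an exact $\lambda$-eigenvector that is not $w$-orthogonal to $\psi_n$. This forces $\lambda_n=\lambda$. Arbitrarily many of these balls are disjoint, so the multiplicity of $\lambda_n$ would be unbounded.

By Lemmas \ref{l:out}(b) and \ref{l:in}, the support of $\Phi_\lambda$ has finite classes. A node and its neighbors meet at most one class, so the restriction of $\Phi_\lambda$ to a class is such a $\chi$. Thus $w\psi\Phi_\lambda$ sums to zero over every class. Averaging within classes by mass transport gives $\langle\psi,\Phi_\lambda\rangle=0$, a contradiction.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{p:seed})]
A score has the form $X=p(P)(s,v)$ for a polynomial $p$ with $p(0)=0$. Its moments are
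\[
\E[\sigma_s\sigma_vX]=n^{-2}\,\E\,\sigma^Tp(P)\sigma,\qquad\E X^2=n^{-2}\,\E\|p(P)\|_F^2,
\]
and $\E\sigma_s\sigma_v=1/n$. Since $p(P)=W^{-1/2}p(N)W^{1/2}$ and $p(N)$ is symmetric,
\begin{equation}\label{e:frob}
\|p(N)\|_F^2\le\|p(P)\|_F^2\le\tr\big[Wp(N)^2\big].
\end{equation}

(a) The functional $p\mapsto n^{-1}\E\,\sigma^Tp(P)\sigma$ is a signed measure $\mu_n$ on $[-1,1]$, of total variation at most $(d+1+\tau)^{1/2}$. Its moments tend to $m_k$, so $\mu_n$ converges weakly to some $\mu$. By Lemma \ref{l:out}(a), $\mu$ is not supported in the bulk. Choose $\epsilon>0$ and a continuous $\zeta$, vanishing for $|x|\le1/R+2\epsilon$, with $\int\zeta\,d\mu=1$. Approximate $\zeta$ uniformly to within a small $\delta$ by a fixed polynomial $q$ with $q(0)=0$, and put
\[
p_n(x)=q(x)\,\Pr\big(\mathrm{Bin}(m,x^2)>m(1/R+3\epsilon/2)^2\big),\qquad m=\lceil C\log n\rceil.
\]
This is a polynomial of degree $O(\log n)$. For large $C$, Hoeffding's inequality gives $|p_n(x)|\le1/n$ for $|x|\le1/R+\epsilon$, and $|p_n-\zeta|\le2\delta$ on $[-1,1]$.

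For small $\delta$ and large $n$ it follows that $\E[\sigma_s\sigma_vX]\ge1/(2n)$. By \eqref{e:frob} and Lemma \ref{l:few}, $\E X^2=O(n^{-2})$. Hence the correlation is bounded below.

Now standardize Fisher's score to have mean $0$ and variance $1$. Its two conditional means differ by at least a positive constant. This difference is the integral over $t$ of the difference of the two conditional tail probabilities. By Chebyshev's inequality the range $|t|>L$ contributes $O(1/L)$, so some $t$ has the stated property.

(b) Put $O_n=O_n(w^{-1/2})\le1$. By the Cauchy--Schwarz inequality,
\[
|\sigma^Tp(P)\sigma|\le\sum_\lambda|p(\lambda)|\,\|\Pi_\lambda W^{-1/2}\sigma\|\,\|\Pi_\lambda W^{1/2}\sigma\|\le(nO_n)^{1/2}\,\|p(N)\|_F\,(\tr W)^{1/2}.
\]
Taking expectations and using \eqref{e:frob} gives
\[
\big(\E[\sigma_s\sigma_vX]\big)^2\le\E X^2\cdot\E\big[O_n\,n^{-1}\tr W\big].
\]
The last factor does not depend on $p$. It tends to zero by Proposition \ref{p:eig}(b), because $n^{-1}\tr W$ is bounded in mean square. Finally, $X=0$ whenever the seed is isolated, so $\operatorname{Var}X\ge\Pr(X=0)\,\E X^2\ge(e^{-d}-o(1))\,\E X^2$.
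\end{proof}

For $d\ge4$, Proposition \ref{p:seed} says that each walk has its own resolution limit,
\[
|\theta|>\max\Big(\frac1{\sqrt{1+\tau}},\ \frac{\sqrt{1+\tau}}d\Big).
\]
This agrees with the true limit $|\theta|>1/\sqrt d$ only for $\tau=d-1$. The customary choice $\tau=d$ \cite{qinrohe} misses it narrowly, with threshold $d^2\theta^2>d+1$. The ordinary walk is outside the window for every $\theta$. So the separation that Fisher's criterion finds on the small graphs of \cite{kuk} does not persist when $n$ grows at fixed degree.

\section{Discussion}

In a dense block model, the main design question for seed set expansion is the choice of weights. In a sparse one the walk matters as well: it determines whether any weights separate the blocks in Fisher's sense. With the right walk, a linear rule on logarithmically many landing probabilities succeeds whenever any algorithm can.

Several questions remain. Our negative results concern the correlation of the score itself, which is what Fisher's rule maximizes. They do not exclude that a heavy-tailed score becomes useful after a nonlinear transformation such as thresholding. Can this happen outside the window? Inside the window, Proposition \ref{p:eig}(a) places the signal among a few extreme eigenvectors. For $\theta>0$, is it always the second one, as predicted in \cite{dct}? We have also not treated the two endpoints.

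Finally, the negative results assume $d\ge4$. We use this to control exact resonances, and in particular to show that the supports of square-summable eigenvectors do not percolate. Bauer and Golinelli \cite{bg} found that such percolation does occur for some smaller $d$, so a further argument would be needed there.

\appendix

\section{Proofs for Eigenvalues Outside the Bulk}

\subsection{Proof of Lemma \ref{l:out}}

On $T$ define $Q(x,y)=R^{1+|x|-|y|}P(x,y)$, so that
\begin{equation}\label{e:Q}
R^kP^k(x,y)=R^{|y|-|x|}\,Q^k(x,y).
\end{equation}
From $x\ne o$, the kernel $Q$ moves to each child with probability $1/w(x)$ and to the parent with probability $R^2/w(x)$. These sum to one. At a non-isolated root the walk is killed with probability $\tau/w(o)$. Apart from the killing this is the biased walk of Lyons \cite{lyons}, which changes from transient to recurrent at $R^2=d$.

\xhdr{Part (a).} Changing the sign of $\theta$ multiplies $m_k$ by $(-1)^k$, so assume $\theta>0$. Give $o$ a parent, counted in its degree. Let $u_\ell$ be the probability that the biased walk from $o$ reaches depth $\ell$ before that parent. Then $u_\ell$ is the effective conductance between the parent and depth $\ell$, when the edge above $x$ has conductance $R^{-2|x|}$.

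Let $Z_x$ be the number of descendants of $x$ at depth $\ell$, and send flow $Z_x$ through the edge above $x$. Thomson's principle gives $u_\ell\ge Z_o^2/\mathcal E$, where $\mathcal E=\sum_{|x|\le\ell}R^{2|x|}Z_x^2$ and $0/0=0$. A node at depth $j$ has $\E Z_x^2\le Cd^{2(\ell-j)}$. By Cauchy--Schwarz,
\[
\E u_\ell\ge\frac{(\E Z_o)^2}{\E\mathcal E}\ge\frac1{C\sum_{j\le\ell}(R^2/d)^j}\ge\frac{\min(1,d/R^2)^\ell}{C(\ell+1)} .
\]

Call a walk $x_0,\dots,x_k$ a \emph{descent} if it stays in the subtree of $x_0$ and ends on first reaching depth $|x_0|+\ell$. With $o$ still given a parent, let
\[
\Lambda(s)=\theta^\ell\,\E\sum_{\text{descents from }o}\ \prod_{i<k}\frac s{w(x_i)} .
\]
Then
\[
\Lambda(R)=(\theta R)^\ell\,\E u_\ell\ge\frac{(\theta\min(R,d/R))^\ell}{C(\ell+1)}.
\]
In the window this exceeds $1$ for large $\ell$. By monotone convergence, $\Lambda(s)>1$ for some $s<R$.

Now concatenate $j$ descents. Each depends on a fresh part of the tree, as does the degree of the final node. Removing the parent of $o$ can only increase the products. Since $N^k(o,x)\ge P^k(o,x)w(x)^{-1/2}$, both choices of $M$ satisfy $\sum_ks^km_k\ge c\sum_{j\ge1}\Lambda(s)^j=\infty$. This proves (a).

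\xhdr{Part (b).} The $k$th moment of the spectral measure of $f\,\mathbf 1\{|T|=\infty\}$ is at most a constant times
\[
\bar m_k=\E\Big[w(o)\sum_xP^k(o,x)|\theta|^{|x|};\ |T|=\infty\Big].
\]
It suffices to show $R^k\bar m_k\to0$, since the even moments then exclude any mass on $|\lambda|\ge1/R$.

Suppose $R|\theta|<1$. By \eqref{e:Q},
\[
R^k\bar m_k=\E\Big[w(o)\sum_xQ^k(o,x)(R|\theta|)^{|x|};\ |T|=\infty\Big].
\]
For each $x$ we have $Q^k(o,x)\to0$. For $\tau>0$ this is due to the killing, and for $\tau=0$ it holds because $Q$ is simple random walk on an infinite connected graph. Dominated convergence gives the claim.

Suppose instead $R>d|\theta|$. We may assume $\tau>0$, since the previous case covers $\tau=0$. Each visit to $o$ kills the walk with probability at least $\tau/w(o)$, so $\sum_kQ^k(x,o)\le w(o)/\tau$. Using $w(o)P^k(o,x)=w(x)P^k(x,o)$ and \eqref{e:Q},
\[
\sum_kR^k\bar m_k\le\frac1\tau\,\E\sum_xw(o)w(x)(|\theta|/R)^{|x|}\le C\sum_j(d|\theta|/R)^j<\infty .
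\]
This proves (b). \qed

\subsection{Proof of Lemma \ref{l:few}}

We adapt the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{cgtv}. The degree normalization prevents our traces from being rational in $1/n$. We show that they are analytic and truncate the series, in the spirit of \cite{mpv}.

\xhdr{Traces are analytic in $1/n$.} For a polynomial $p$ with $p(0)=0$, put $F_p(1/n)=n^{-1}\E\tr[Wp(N)]$. When $p$ is the $k$th power, the trace is a sum over closed walks of length $k$. These fall into at most $k^k$ patterns under renaming of the nodes.

Consider a pattern with nodes $1,\dots,j$ and $e\ge j-1$ distinct edges, $e_i$ of them at node $i$. Its weight is $\prod_i(\deg i+\tau)^{-k_i}$, where $k_i\ge0$ and $\sum_ik_i=k-1$. By the Gamma integral, $(\deg i+\tau)^{-k_i}=\int_0^1y^{\deg i}\,\pi_i(dy)$ for a positive measure $\pi_i$ of mass $\tau^{-k_i}$.

Write $x=1/n$. Given the labels of these $j$ nodes, their numbers of further edges have joint generating function
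\[
\mathcal G=\prod_{\{i,i'\}}\big(1-dx(1+\theta\sigma_i\sigma_{i'})(1-y_iy_{i'})\big)\cdot\Big(\frac12\sum_\pm\prod_i\big(1-dx(1\pm\theta\sigma_i)(1-y_i)\big)\Big)^{1/x-j}.
\]
The first product is over the pairs that are not edges of the pattern. The contribution of the pattern to $F_p(x)$ is the average over the $j$ labels of
\[
d^e\,x^{e-j+1}\prod_{i<j}(1-ix)\prod_{\text{edges }ii'}(1+\theta\sigma_i\sigma_{i'})\int\mathcal G\,\prod_iy_i^{e_i}\,\pi_i(dy_i).
\]

Let $k\le q$, and let $x$ be complex with $|x|\le x_0=c/q^2$ for a small constant $c$. The base of the power in $\mathcal G$ is a polynomial in $x$ equal to $1+O(q|x|)$. Its logarithm divided by $x$ is therefore analytic and $O(q)$. Each contribution is thus analytic and bounded by $C^q$.

Now let $p$ have degree at most $q$, with $p(0)=0$ and $|p|\le1$ on $[-1,1]$. Its coefficients have total absolute value at most $C^q$. Hence $F_p$ extends analytically to $|x|\le x_0$, with $|F_p|\le(Cq)^q$ there.

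\xhdr{Interpolation.} Let $U$ be the Taylor polynomial of $F_p$ of degree $m=\lceil C'q^2\rceil$. For large $C'$, Cauchy's estimates give $|F_p(x)-U(x)|\le|x|$ on $|x|\le x_0/2$. Since $\|N\|\le1$, we have $|F_p(1/n)|\le d+1+\tau$. So $|U(1/n)|\le C$ for all $n\ge n_0:=\max(4m^2,\lceil2/x_0\rceil)$.

Take supremum norms on $[0,1/n_0]$. Markov's inequality for polynomials gives $\|U'\|\le2m^2n_0\|U\|$. Each point of the interval is within $n_0^{-2}$ of some $1/n$ with $n\ge n_0$, so $\|U\|\le C+\frac12\|U\|$. Therefore $\|U'\|\le Cq^8$, and
\begin{equation}\label{e:master}
|F_p(1/n)-F_p(0)|\le Cq^8/n .
\end{equation}
For $n<n_0=O(q^4)$ the same inequality holds because both terms are bounded.

By local convergence, $F_p(0)=\E[w(o)\,p(P)(o,o)]=\int p\,d\nu_0$ for a finite positive measure $\nu_0$. This measure is supported in the bulk, because \eqref{e:Q} gives $P^k(o,o)\le R^{-k}$.

Choose a smooth $\zeta\ge0$ that vanishes on the bulk and equals $1$ for $|x|\ge1/R+\epsilon$. Since $\zeta(0)=0$, its Chebyshev expansion can be written as $\zeta=\sum_qc_q(T_q-T_q(0))$, and smoothness gives $\sum_qq^8|c_q|<\infty$. Applying \eqref{e:master} term by term,
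\[
\E\tr[W\zeta(N)]\le n\int\zeta\,d\nu_0+C\sum_qq^8|c_q| .
\]
The integral is zero, which proves the lemma. \qed

\section{Proofs for Eigenvalues Inside the Bulk}

Throughout this appendix $d\ge4$ and $|\lambda|<1/R$ are fixed, $H=\lambda W-A$, and $\Phi=\Phi_\lambda$. All $\ell^2$ spaces are weighted by $w$. A \emph{null vector} is an $\ell^2$ solution of $H\chi=0$. Let $Z$ be the set of nodes of $T$ at which some null vector is nonzero. We show that $Z$ has finite classes, and then that $\Phi$ is supported in $Z$.

The idea is that a signal arriving from infinity would be amplified by nearly resonant subtrees, so often that its variance would be infinite. Rare resonances play a related role in the work of Aizenman and Warzel \cite{aw}.

\subsection{Branches}

For a directed edge $e=(u,v)$, the \emph{branch} $t_e$ is the side of the edge containing $v$, rooted at $v$. We write $\bar e=(v,u)$. A branch keeps the weights of $T$, so a root with $j$ children has weight $R^2+j$. By the Mecke formula for Poisson processes,
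\[
\E\sum_{v\sim o}F(t_{(v,o)},t_{(o,v)})=d\,\E F(t',t)
\]
for independent Galton--Watson branches $t',t$. Statements about a random edge refer to this law. If such a statement holds almost surely, it holds for all edges of $T$ at once.

Let $t$ be a branch with child branches $t_i$, and let $H_t$ be the restriction of $H$ to $t$. For $z=\lambda+i\eta$, let $g_\eta(t)$ be the root entry of $(zW-A)^{-1}$ computed on $t$. Then $g_\eta(t)=\int(z-x)^{-1}\mu_t(dx)$ for a positive measure $\mu_t$, and
\begin{equation}\label{e:schur}
1/g_\eta(t)=z\,w(\mathrm{root})-\sum_ig_\eta(t_i).
\end{equation}
Put $M(t)=\int(\lambda-x)^{-2}\mu_t(dx)=\lim_{\eta\downarrow0}|\operatorname{Im}g_\eta(t)|/\eta$. The spectral theorem divides branches into three types.
\begin{itemize}
\item $t$ is \emph{regular} if $M(t)<\infty$. Equivalently, $H_t\chi=\delta_{\mathrm{root}}$ has an $\ell^2$ solution. Then $g_\eta(t)$ tends to a real number $g(t)$, which is the root value of every such solution.
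\item $t$ is \emph{resonant} if $\mu_t$ has an atom at $\lambda$. Equivalently, $H_t$ has a null vector that is nonzero at the root. The limit of $\eta g_\eta(t)$ is nonzero in this case and zero otherwise.
\item $t$ is \emph{leaky} if it is neither.
\end{itemize}

Suppose $\chi\in\ell^2$ satisfies $H\chi=0$ on a branch adjacent to $u$. If $\chi(u)\ne0$, that branch is regular and $\chi$ equals $g\cdot\chi(u)$ at its root. If $\chi(u)=0$, then $\chi$ vanishes at its root unless the branch is resonant. Gluing solutions gives the following rules.
\begin{enumerate}
\item[(R1)] If all $t_i$ are regular, put $s=\lambda w(\mathrm{root})-\sum_ig(t_i)$. If $s=0$, then $t$ is resonant. Otherwise $t$ is regular, $g(t)=1/s$, and \eqref{e:schur} gives $M(t)=g(t)^2\big(w(\mathrm{root})+\sum_iM(t_i)\big)$.
\item[(R2)] If some $t_i$ is resonant, then $t$ is regular with $g(t)=0$. We call such a branch a \emph{wall}, and all other branches \emph{open}.
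\item[(R3)] If no $t_i$ is resonant and some $t_i$ is leaky, then $t$ is leaky.
\end{enumerate}

Let $a=d\Pr(t\text{ resonant})$ and $b=d\Pr(t\text{ open})=de^{-a}$. Resonant branches are open, so $a\le b$. Hence $be^b\ge d\ge4$, and $b>1$.

\subsection{Near resonances are frequent}

Set $Y(t)=\lambda-g(t)$ for regular $t$, and $Y(t)=\infty$ for resonant $t$. If leaky branches have probability zero, then (R1) and (R2) become
\[
Y(t)=\Psi(S),\qquad S=\sum_iY(t_i),\qquad\Psi(s)=\lambda-\frac1{\lambda R^2+s}.
\]
Here a sum with an infinite term equals $\infty$, and $\Psi$ acts on the projective line $\RR\cup\{\infty\}$.

\begin{lemma}\label{l:density}
If leaky branches have probability zero, then on each bounded interval the law of $S$ dominates a positive multiple of Lebesgue measure.
\end{lemma}

We use the following case of a theorem of Li \cite[Theorem 1.5]{li}. \emph{Consider a compactly supported probability measure on $\mathrm{SL}_2(\RR)$ whose support generates a Zariski dense subgroup, and let $\rho$ be its stationary measure on $\RR\cup\{\infty\}$. There is $\epsilon>0$ such that $\int e^{i\xi x}h(x)\,\rho(dx)=O(|\xi|^{-\epsilon})$ for every smooth $h$ with compact support in $\RR$.}

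\begin{proof}
Let $\nu$ be the law of $Y$. Write $\CP(\pi)$ for the law of the sum of a Poisson process with intensity $\pi$. Then $S$ has law $\CP(d\nu)$, and $\nu=\Psi_*\CP(d\nu)$.

\emph{Step 1: $\nu(\RR\setminus\{0\})>0$.} If $\lambda\ne0$, a single leaf has $Y=\lambda-1/(\lambda R^2)\ne0$. Suppose then that $\lambda=0$ and $\nu(\{0,\infty\})=1$. Every open branch is resonant, so $a=b>1$, and a branch is resonant exactly when all its children are walls.

Given that $t$ is resonant, the number of its children having exactly one resonant child is Poisson with mean $dae^{-a}=ab>1$. These resonant grandchildren are independent copies of $t$. A null vector equal to $1$ at the root is $0$ at the children, and so must be $-1$ at each of these grandchildren. The resulting branching process survives with positive probability. The null vector then has absolute value $1$ at infinitely many nodes, which is impossible.

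\emph{Step 2: $\nu$ dominates a multiple of a stationary measure.} Since $d\,\CP(d\nu)(\RR)=b>1$, we can choose $L$ large and then $p>0$ small so that
\[
de^{-dp}\big(\CP(d\nu)([-L,L])-dp\big)\ge1,\qquad p<\nu([-L,L]\setminus\{0\}).
\]
Let $\mathcal K$ be the set of measures $0\le\rho\le\nu$ of total mass $p$. For $\rho\in\mathcal K$, let $\pi_\rho$ be $\CP(d(\nu-\rho))$ conditioned on $[-L,L]$. The conditioning event has probability at least $\CP(d\nu)([-L,L])-dp$. Hence
\[
\CP(d\nu)=\CP(d\rho)*\CP(d(\nu-\rho))\ge de^{-dp}\,\rho*\CP(d(\nu-\rho))\ge\rho*\pi_\rho .
\]
So $\rho\mapsto\Psi_*(\rho*\pi_\rho)$ maps $\mathcal K$ into itself.

Identify $\mathcal K$ with a set of densities in $L^2(\nu)$. It is convex, and in the weak topology it is compact and metrizable. Weak convergence of bounded densities passes to their tensor powers, so all the convolutions above converge on every Borel set. The map is therefore continuous. By the Schauder--Tychonoff theorem it has a fixed point $\rho$.

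The measure $\rho/p$ is stationary for the random maps $\Psi_V(x)=\Psi(x+V)$ with $V\sim\pi_\rho$. These form a bounded subset of $\mathrm{SL}_2(\RR)$. By the choice of $p$, the support of $\pi_\rho$ contains $0$ and some $V\ne0$. The elements $\Psi_0^{-1}\Psi_V$ and $\Psi_V\Psi_0^{-1}$ are nontrivial unipotents with distinct fixed points $\infty$ and $\lambda$. They generate a Zariski dense subgroup, so Li's theorem applies.

\emph{Step 3: spreading the density.} Since $\Psi_V(\infty)=\lambda$, we have $\rho(\RR)>0$. Choose a smooth compactly supported $0\le h\le1$ with $h\rho\ne0$. For large $k$, the measure $(h\rho)^{*k}$ has an integrable Fourier transform. It therefore has a continuous density, positive on some open interval $I$.

Let $\Gamma$ be the set of finite sums of points of $\operatorname{supp}\nu\cap\RR$, including the empty sum. For each $j$, the law $\CP(d\nu)$ dominates a positive multiple of $(h\rho)^{*k}*\nu^{*j}$. It thus dominates a positive multiple of Lebesgue measure near every point of $I+\Gamma$. By compactness, it remains to show $\Gamma=\RR$.

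The semigroup $\Gamma$ contains $I$, and hence a half-line, so we only need elements of both signs. Since $\Gamma\subset\operatorname{supp}\CP(d\nu)$, every finite value of $\Psi$ on $\Gamma$ lies in $\Gamma$. If $\lambda=0$, then $\Psi$ reverses signs. If $\lambda>0$, then $\Psi(0)<0$ because $\lambda R<1$, and $\Psi$ is positive at large multiples of $\Psi(0)$. The case $\lambda<0$ is symmetric.
\end{proof}

\subsection{Exact resonances are local}

\begin{lemma}\label{l:Z}
Almost surely, every class of $Z$ is finite.
\end{lemma}

\begin{proof}
\emph{Step 1: the connected components of $Z$ are finite.} This argument is due to Salez \cite{salez}. If $u\in Z$, then all branches $t_{(u,v)}$ are regular and their values of $g$ sum to $\lambda w(u)$. If both ends of $e=(u,v)$ lie in $Z$, it follows from (R1) that $g(t_e)g(t_{\bar e})=1$. For such an edge put
\[
p_e=\frac{M(t_e)}{w(u)+\sum_{v'\sim u}M(t_{(u,v')})}=\frac{g(t_{\bar e})^2M(t_e)}{M(t_{\bar e})+g(t_{\bar e})^2M(t_e)} .
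\]
Then $p_e+p_{\bar e}=1$, while the values $p_e$ leaving any node sum to less than $1$. By mass transport, infinite components of $Z$ would have mean degree less than $2$. But an infinite connected graph satisfying mass transport has mean degree at least $2$ \cite[Theorem 6.1]{al}.

\emph{Step 2: finite clusters are rare.} The \emph{cluster} of an open branch is the component of its root after all sub-branches that are walls have been deleted. By (R1), a null vector of $H_t$ that is nonzero at the root is nonzero on the whole cluster. Attaching two resonant branches to a node of degree two produces a null vector of the whole tree. By Step 1, resonant branches therefore have finite clusters almost surely.

Let $c=d\Pr(t\text{ is open with a finite cluster})$, so that $a\le c\le b$. This event occurs exactly when no child is resonant and no child is open with an infinite cluster. Hence
\[
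c=de^{-a-(b-c)},\qquad\text{that is,}\qquad ce^{-c}=be^{-b}.
\]
If $c=b$, then by induction on the cluster no branch is leaky and $Y$ takes only countably many values. This contradicts Lemma \ref{l:density}. Thus $c<1<b$.

Alternating between $b\ge4e^{-c}$ and $ce^{-c}=be^{-b}$ gives, in turn,
\[
b>1.47,\quad c<0.65,\quad b>2,\quad c<0.41,\quad b>2.6,\quad c<0.25 .
\]
Consequently $dc=e^abc\le b^2e^{-b}e^{2c}<2.6^2e^{-2.1}<1$.

\emph{Step 3: chains of clusters die out.} A \emph{successor} of a resonant branch is a resonant child of a wall that hangs from its cluster. It is reached by a path $v_1,\dots,v_k$ in the cluster, starting at the root, followed by two more edges. We count these paths with the Mecke formula, which gives a factor $d^{k+1}$.

At each $v_i$, the children off the path must all be walls or non-resonant open branches with finite clusters. These events are independent and each has probability $c/d$. Given them, start from $g=0$ at the wall and apply (R1) upwards. The inputs at each step are independent and identically distributed, and the first resonance must occur exactly at step $k$. The probabilities $q_k$ of this satisfy $\sum_kq_k\le1$.

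None of these conditions involves the successor, beyond its being resonant. So the expected size of each generation of successors is that of the previous one multiplied by $d\sum_{k\ge1}c^kq_k\le dc<1$. Almost surely, every resonant branch has finitely many iterated successors.

Now let $o\in Z$. Any other component of $Z$ in the class of $o$ has a top node $v$ whose parent $u$ is outside $Z$ and whose grandparent is in the class. The branch $t_{(u,v)}$ is resonant, because null vectors vanish at $u$. Its cluster contains the component, because nodes of $Z$ have no resonant children. So the class is covered by the component of $o$, the clusters of finitely many resonant branches, and the clusters of their iterated successors. It is therefore finite.
\end{proof}

\subsection{No signal arrives from infinity}

For $\eta>0$ let $\Phi^\eta=i\eta(\lambda+i\eta-P)^{-1}f$, and let $\Phi^0=\Phi$. Then $\|\Phi^\eta\|\le\|f\|$, and $\Phi^\eta\to\Phi$ in $\mathcal H$ as $\eta\downarrow0$. For $e=(u,v)$ define
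\[
\xi_e=\frac{\sigma_v-\theta\sigma_u}{1-\theta^2},\qquad F_e^\eta(x)=\E[\Phi^\eta(x)\,\xi_e\mid T],\qquad\alpha_e^\eta=F_e^\eta(v),\qquad\beta_e^\eta=F_e^\eta(u).
\]
We drop the superscript when $\eta=0$. Note that $\alpha_e^\eta\to\alpha_e$ and $\beta_e^\eta\to\beta_e$ in probability.

Given $T$, the variables $\xi_e$ with $e$ pointing away from $o$, together with $\sigma_o$, are an orthogonal basis for the closed linear span of the labels. Bessel's inequality and mass transport give
\begin{equation}\label{e:bessel}
\E\sum_{v\sim o}\ \sum_{x\in t_{(v,o)}}w(x)\,|F^\eta_{(o,v)}(x)|^2\le\frac{\|f\|^2}{1-\theta^2}\qquad(\eta\ge0).
\end{equation}
Thus $F_e$ is square-summable on $t_{\bar e}$. Since $HF_e=0$, it satisfies $H_{t_{\bar e}}F_e=\alpha_e\delta_u$ there, with root value $\beta_e$. In particular,
\begin{equation}\label{e:leak}
t_{\bar e}\text{ leaky}\quad\Longrightarrow\quad\alpha_e=\beta_e=0 .
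\end{equation}

\begin{lemma}\label{l:cavity}
For each $\eta>0$ there is a function $J_\eta$ of a single branch such that, almost surely,
\begin{gather}
\beta_e^\eta=g_\eta(t_{\bar e})\,\alpha_e^\eta,\qquad\alpha_e^\eta-g_\eta(t_e)\,\beta_e^\eta=J_\eta(t_e),\label{e:cav1}\\
J_\eta(t)/g_\eta(t)=i\eta\,(w\omega)(\mathrm{root})+\theta\sum_jJ_\eta(t_j).\label{e:cav2}
\end{gather}
\end{lemma}

\begin{proof}
Omit the factor $i\eta$, and replace $\lambda+i\eta$ by a general $z\notin[-1,1]$. For $|z|>1$, the matrix $G=(zW-A)^{-1}$ is an absolutely convergent sum over walks. The expectation $\E[\sigma_y\xi_e\mid T]$ equals $\theta^{\operatorname{dist}(v,y)}$ for $y\in t_e$, and zero otherwise. Hence
\[
F_e(x)=\sum_{y\in t_e}G(x,y)\,w(y)\omega(y)\,\theta^{\operatorname{dist}(v,y)} .
\]
Let $G_t$ denote the inverse computed on $t$. Splitting a walk at its first crossing of the edge gives, for $y\in t_e$,
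\[
G(u,y)=g_z(t_{\bar e})G(v,y),\qquad G(v,y)=G_{t_e}(v,y)+g_z(t_e)G(u,y).
\]
Also $G_{t_e}(v,y)=g_z(t_e)G_{t_j}(v_j,y)$ when $y$ lies in the child branch $t_j$ with root $v_j$. These identities prove the lemma for $|z|>1$, with $J(t_e)=\sum_yG_{t_e}(v,y)w(y)\omega(y)\theta^{\operatorname{dist}(v,y)}$.

For general $z$, define $J(t_e)$ as the conditional expectation of $\alpha_e-g_z(t_e)\beta_e$ given $t_e$. Multiply \eqref{e:cav2} through by $g_z(t)$. Every term of the three identities is then an analytic $L^1$-valued function on the connected set $\mathbb C\setminus[-1,1]$, so the identities persist.
\end{proof}

Let $G_\eta(u)$ be the diagonal entry of $(zW-A)^{-1}$ at $u$, for $z=\lambda+i\eta$. Thus $1/G_\eta(u)=zw(u)-\sum_{v\sim u}g_\eta(t_{(u,v)})$. Solving \eqref{e:cav1} and using \eqref{e:cav2}, we get for $e=(u,v)$
\begin{equation}\label{e:solve}
\beta_e^\eta=G_\eta(u)J_\eta(t_e),\qquad\alpha_e^\eta=i\eta\,G_\eta(v)\,w(v)\omega(v)+\theta\sum_{v'\sim v,\ v'\ne u}\beta^\eta_{(v,v')} .
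\end{equation}

\begin{lemma}\label{l:source}
As $\eta\downarrow0$, $J_\eta(t)\to0$ in probability on the event that $t$ is not resonant.
\end{lemma}

\begin{proof}
\emph{Leaky branches.} Suppose that $\Pr(t\text{ leaky},\ |J_\eta(t)|>\epsilon)\ge\epsilon$ along a sequence $\eta\to0$. With probability bounded below, $o$ has exactly two neighbors and both of its branches $t_1,t_2$ have this property. By (R3) and \eqref{e:leak}, on this event $\alpha^\eta$ and $\beta^\eta$ tend to zero in probability for both edges leaving $o$.

Since $\beta^\eta=G_\eta(o)J_\eta(t_j)$, we get $G_\eta(o)\to0$. Since $\alpha^\eta=J_\eta(t_j)\big(1+g_\eta(t_j)G_\eta(o)\big)$, we get $g_\eta(t_j)G_\eta(o)\to-1$ for $j=1,2$. Then
\[
1=\big(zw(o)-g_\eta(t_1)-g_\eta(t_2)\big)G_\eta(o)\longrightarrow2,
\]
a contradiction.

\emph{Regular branches.} First suppose that leaky branches have positive probability. Take $t_{\bar e}$ leaky, independently of $t_e$. Then \eqref{e:leak} and \eqref{e:cav1} show that $J_\eta(t_e)\to0$ when $t_e$ is regular.

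Otherwise Lemma \ref{l:density} applies. Suppose that along a sequence $\eta\to0$ the event
\[
\{t_e\text{ regular},\ |g(t_e)|\le L,\ |J_\eta(t_e)|>\epsilon\}
\]
has probability at least $\epsilon$. Let $S$ be the sum of $Y$ over the children of $t_{\bar e}$, which is independent of $t_e$. When $t_e$ is regular and $S$ is finite,
\[
1/G_\eta(u)\longrightarrow\lambda R^2+S-g(t_e).
\]
By Lemma \ref{l:density} there is $\kappa>0$ such that, given any $t_e$ with $|g(t_e)|\le L$, this limit lies in $(-\delta,\delta)$ with probability at least $\kappa\delta$, for all $\delta<1$. By \eqref{e:solve}, along the sequence,
\[
\liminf\E|\beta_e^\eta|^2\ge\epsilon\cdot\kappa\delta\cdot\frac{\epsilon^2}{4\delta^2}.
\]
For small $\delta$ this contradicts \eqref{e:bessel}.
\end{proof}

\subsection{Proof of Lemma \ref{l:in}}

We claim that for every edge $e=(u,v)$ there is a null vector of $T$ that agrees with $F_e$ on $t_{\bar e}\cup\{v\}$. There are three cases, and all limits below are in probability.

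\emph{The branch $t_e$ is regular.} Lemma \ref{l:source} and \eqref{e:cav1} give $\alpha_e=g(t_e)\beta_e$. Extend $F_e$ from $t_{\bar e}$ by $\beta_e\chi$, where $\chi\in\ell^2$ solves $H_{t_e}\chi=\delta_v$.

\emph{The branch $t_e$ is resonant.} Its children are regular, so \eqref{e:cav2} and Lemma \ref{l:source} give
\[
\alpha_e^\eta/g_\eta(t_e)-\beta_e^\eta=J_\eta(t_e)/g_\eta(t_e)\longrightarrow0 .
\]
Since $1/g_\eta(t_e)\to0$, we get $\beta_e=0$. Extend $F_e$ by a null vector of $H_{t_e}$ with root value $\alpha_e$.

\emph{The branch $t_e$ is leaky.} We show that $\alpha_e=\beta_e=0$, so that $F_e$ extends by zero. Call $e$ \emph{bad} if $t_e$ is leaky and $(\alpha_e,\beta_e)\ne(0,0)$.

A bad edge has $\alpha_e\ne0$. If not, then $\beta_e\ne0$ and $t_{\bar e}$ is resonant, so $\eta g_\eta(t_{\bar e})$ has a nonzero limit. No child of $t_e$ is resonant. Hence $\eta/g_\eta(t_e)\to0$ by \eqref{e:schur}, and $J_\eta(t_e)/g_\eta(t_e)\to0$ by \eqref{e:cav2} and Lemma \ref{l:source}. But \eqref{e:cav1} gives
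\[
\beta_e^\eta\Big(\frac1{g_\eta(t_e)g_\eta(t_{\bar e})}-1\Big)=\frac{J_\eta(t_e)}{g_\eta(t_e)},
\]
whose limit is $\beta_e=0$, a contradiction.

Next, $t_e$ has a leaky child $t'$, so $|\eta G_\eta(v)|\le\eta/|\operatorname{Im}g_\eta(t')|\to1/M(t')=0$. By \eqref{e:solve}, $\alpha_e=\theta\sum_{v'}\beta_{(v,v')}$. If $e$ is bad, it follows that $\beta_{e'}\ne0$ for some $e'=(v,v')$ with $v'\ne u$. The function $F_{e'}$ is then square-summable on $t_{\bar e'}$ and nonzero at $v$. So every branch at $v$ other than $t_{e'}$ is regular. Therefore $t_{e'}$ is the only leaky child of $t_e$, and $e'$ is bad.

Repeating this, a bad edge starts an infinite ray of leaky branches, each with exactly one leaky child. By (R3), the leaky children of a leaky branch are independent copies of it, and their number is a Poisson variable conditioned to be positive. That number equals $1$ with probability less than one. So almost surely there is no such ray and no bad edge. This proves the claim.

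Now suppose $o\notin Z$. By the claim, $F_e(o)=0$ for every edge $e$ pointing away from $o$, and $F_{(v,o)}(o)=0$ for every neighbor $v$. Since $\sigma_o=\xi_{(v,o)}+\theta\,\xi_{(o,v)}$, we also have $\E[\Phi(o)\sigma_o\mid T]=0$. The function $\Phi$ is a limit of polynomials in $P$ applied to $f$. So, given $T$, the variable $\Phi(o)$ lies in the closed linear span of the labels. It is orthogonal to a basis of that span, and hence $\Phi(o)=0$. If $o\notin Z$ is isolated, then $\lambda\neq0$, and $\Phi(o)=0$ follows directly from $H\Phi=0$.

Thus $\Phi$ is supported in $Z$, and Lemma \ref{l:Z} completes the proof. \qed

\end{document}
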